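# Anomaly Detection in Extreme Regions with Unknown Margins: Sharp Limits for MV-sets on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomas, Clémençon, Gramfort and Sabourin (2017) learn minimum volume sets (MV-sets) of the angular measure from about $k$ extremes. For any finite class $\mathcal G$, their mass tolerance is of order $\sqrt{\log|\mathcal G|/k}$, provided the margins are known. We determine the cost of unknown margins in fixed dimension $d\ge2$, at a fixed confidence level, when the sub-asymptotic angular densities are bounded.

Consider any countable class of sets bounded away from the boundary of the positive sphere. Up to constant factors and an additive $k^{-1/2}$, the minimax error for their sub-asymptotic masses is the known-margin error plus a geometric term. This term is the largest volume by which one of the sets changes when the axes are rescaled by factors $1+O(k^{-1/2})$. In particular, the mass of one such set of positive volume can be estimated at rate $k^{-1/2}$ if and only if the set has finite perimeter.

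For the regular paving of the whole sphere with $J\geq2$ cells per side, the best tolerance valid at all mass levels is of order $\min\{1,(J^{(d-1)/2}+J)/\sqrt k\}$. The original rank-based algorithm attains it. On the paving, the known-margin rate therefore survives when $d\ge3$ and is out of reach of every algorithm when $d=2$.

## 1 Introduction

An extreme observation is suspicious when its direction is unusual. Thomas et al. [12] turn this principle into an algorithm. They standardize each variable by its ranks, project the largest observations onto the sphere, and select a small set carrying a prescribed share of the projected points. Their guarantee needs no regularity of the candidate sets, but it is proved for exactly standardized data. The error due to standardization is left for future work.

The purpose of this paper is to find out how much of that guarantee can be kept. About $k$ extremes determine the tail scale of a variable only up to a factor $1+O(k^{-1/2})$. A change of scale moves all directions at once, so its effect on the mass of a set need not average out. We show that no procedure escapes this effect. For sets away from the boundary of the sphere, it is also the only cost of unknown margins, apart from a term of order $k^{-1/2}$.

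The closest work is that of Clémençon et al. [2], surveyed in [3]. They bound the error of the rank-based empirical angular measure by a bias term plus a term of order $\log k/\sqrt k$. Their sets must stay away from the boundary of the sphere, have inner and outer $\varepsilon$-hulls that differ in mass by $O(\varepsilon)$, and generate framing classes of finite VC dimension. We keep only the first restriction, assume bounded densities, and prove matching upper and lower bounds. Some condition on the boundaries of the sets turns out to be necessary, and the exact condition is finite perimeter.

Bivariate limit theorems for the rank-based estimator are given in [5, 6]. Bounded variation appears as a sufficient condition for empirical copula processes in [8]. Minimax bounds for the spectral measure of linear factor models, in Wasserstein distance, are obtained in [14]. To our knowledge, no earlier lower bound isolates the cost of unknown margins for angular masses or angular MV-sets.

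Several of our tools are borrowed. The lower bounds use the testing methods of Le Cam and Fano [13], and describing a risk by a modulus goes back to Donoho and Liu [4]. Smoothing pseudo-observations is familiar from copula estimation [10]. Our analysis of the rank-based algorithm adapts the framing argument of [2, 5]. The new ingredients are a construction that hides a rescaling of an arbitrary bounded angular perturbation, and a simulation that converts any known-margin estimator into one for unknown margins.

Section 2 fixes the framework, Section 3 states the results, and Section 4 gives examples. All proofs are in the Supplementary Material that follows the references.

## 2 Background and Preliminaries

Throughout, $\|\cdot\|$ is the sup norm and $d\geq 2$. Let $\mathbb S=\{\theta\in(0,1]^d:\|\theta\|=1\}$ and $\mathbb S^\tau=\{\theta\in\mathbb S:\min_j\theta_j\ge\tau\}$ for $0<\tau<1$. Lebesgue measure $\lambda$ on $\mathbb S$ gives volume one to each of the $d$ faces. With $r(v)=\|v\|$ and $\theta(v)=v/\|v\|$, we have $dv=r^{d-1}dr\,\lambda(d\theta)$.

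### 2.1 The Angular Measure

Let $X$ have continuous margins $F_j$, and put $V^{(j)}=1/(1-F_j(X^{(j)}))$. The margins of $V$ are standard Pareto. The sub-asymptotic angular measure at level $s>1$ is
$$\Phi_s(A)=s\,\mathbb P\{r(V)>s,\ \theta(V)\in A\}.$$
Its total mass lies in $[1,d]$.

The model $\mathcal P_M$ consists of the laws of $X$ for which $V$ is regularly varying and every $\Phi_s$ has a density $\phi_s\le M$. This is the boundedness assumption $A_2$ of [12]. Their assumption $A_1$ also excludes flat parts; see Remark 2.

We observe $n$ independent copies of $X$ and set
$$t=n/k,\qquad h=k^{-1/2}.$$
As in [12], the target is $\Phi_t$.

### 2.2 Minimax Error and Optimal Tolerance

Fix $\delta\in(0,1/2)$. Procedures may be randomized. For a nonempty countable class $\mathcal G$ of Borel subsets of $\mathbb S$, the *minimax error* $R(\mathcal G)$ is the infimum of the numbers $\psi$ for which some estimator satisfies
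$$\mathbb P\Big\{\sup_{A\in\mathcal G}|\widehat\Phi(A)-\Phi_t(A)|\le\psi\Big\}\ge1-\delta\quad\text{under every law in }\mathcal P_M.$$

The *optimal tolerance* $\Psi(\mathcal G)$ is the infimum of the numbers $\psi$ with the following property. For each $\alpha>0$, some procedure returns a Borel set $\widehat\Omega$ such that
$$\Phi_t(\widehat\Omega)\ge\alpha-2\psi\quad\text{and}\quad\lambda(\widehat\Omega)\le\inf\{\lambda(\Omega):\Omega\in\mathcal G,\ \Phi_t(\Omega)\ge\alpha\}\tag{1}$$
with probability at least $1-\delta$, under every law in $\mathcal P_M$ with $\Phi_t(\mathbb S)>\alpha$. This is the guarantee of [12, Theorem 1], with both masses taken at level $t$. We do not require $\widehat\Omega\in\mathcal G$, which only strengthens our lower bounds.

We write $R^\circ$ and $\Psi^\circ$ for the same quantities when the margins are known, that is, when the $V_i$ are observed. Clearly $R^\circ\le R$ and $\Psi^\circ\le\Psi$.

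Suppose that $\mathcal G$ is finite and that $\widehat\Phi$ is within $\psi$ of $\Phi_t$ on $\mathcal G$. Take a smallest $\Omega\in\mathcal G$ with $\widehat\Phi(\Omega)\ge\alpha-\psi$, or $\mathbb S$ if there is none. This set satisfies (1), as in [9]. Hence
$$\Psi\le R\quad\text{and}\quad\Psi^\circ\le R^\circ\qquad\text{for finite classes.}\tag{2}$$

**Standing assumptions.** We assume $M\ge M_0$, $k\ge k_0$ and $n/k\ge t_0$, where $M_0$ depends only on $d$. The thresholds $k_0,t_0$, the positive constants $c,C$, and the constants implied by $\asymp$ depend only on $d,M,\delta$, and on $\tau$ when it appears.

## 3 MV-set Estimation with Unknown Margins

### 3.1 Sensitivity to Rescaling

For $u\in\mathbb R^d$, multiplying the $j$th axis by $e^{u_j}$ acts on directions through
$$T_u\theta=\frac{e^u\theta}{\|e^u\theta\|},\qquad e^u\theta=(e^{u_j}\theta_j)_{j\le d}.$$
Define the *rescaling modulus* of a set and of a class by
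$$\omega_A(s)=\sup_{\|u\|\le s}\lambda(A\,\triangle\,T_uA),\qquad\omega_{\mathcal G}(s)=\sup_{A\in\mathcal G}\omega_A(s).$$

In the chart $\theta\mapsto(\log(\theta_j/\theta_d))_{j<d}$, the maps $T_u$ are the translations of $\mathbb R^{d-1}$. We say that $A\subset\mathbb S^\tau$ has *finite perimeter* if the indicator of its image in this chart has bounded variation.

### 3.2 Main Result

**Theorem 1.** *Under the standing assumptions, every nonempty countable class $\mathcal G$ of Borel subsets of $\mathbb S^\tau$ satisfies*
$$c\,\big[R^\circ(\mathcal G)+\omega_{\mathcal G}(k^{-1/2})\big]\ \le\ R(\mathcal G)\ \le\ C\,\big[R^\circ(\mathcal G)+\omega_{\mathcal G}(k^{-1/2})+k^{-1/2}\big].$$

The constants do not depend on $\mathcal G$, and no complexity assumption is made. The term $k^{-1/2}$ can be dropped when $\mathcal G$ contains a set of volume at least $b>0$, with $C$ then depending on $b$.

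**Corollary 1.** *The following hold under the standing assumptions.*

*(a) For a finite class of Borel subsets of $\mathbb S^\tau$,*
$$\Psi(\mathcal G)\le C\Big[\sqrt{\log(2|\mathcal G|)/k}+\omega_{\mathcal G}(k^{-1/2})\Big].$$

*(b) For a Borel set $A\subset\mathbb S^\tau$ with $\lambda(A)>0$, we have $R(\{A\})\asymp\omega_A(k^{-1/2})$, with constants depending also on $\lambda(A)$. As $k\to\infty$, $\sqrt k\,R(\{A\})$ stays bounded if $A$ has finite perimeter and tends to infinity otherwise.*

**Remark 1** (The hard distributions). The lower bound does not rely on irregular marginal tails. The laws used to prove it have exactly Pareto tails above $t$. In each pair, the marginal tails differ only by scale factors $1+O(k^{-1/2})$.

**Remark 2** (Flat parts). Excluding laws for which $\phi_t$ has a flat part at the working level $t=n/k$ changes none of $R,R^\circ,\Psi,\Psi^\circ$. This is proved in Section E. We impose no such condition at other levels.

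### 3.3 The Regular Paving

Divide each face into $J^{d-1}$ equal cubes, and let $\mathcal G_J$ be the class of all unions of these cells. This is the class used in [12], where the known-margin tolerance is of order $J^{(d-1)/2}/\sqrt k$. The next result concerns the whole sphere.

**Theorem 2.** *The following hold under the standing assumptions.*

*(a) For every $J\ge2$,*
$$\Psi^\circ(\mathcal G_J)\asymp1\wedge\frac{J^{(d-1)/2}}{\sqrt k},\qquad\Psi(\mathcal G_J)\asymp1\wedge\frac{J^{(d-1)/2}+J}{\sqrt k}.$$
*The rank-based Algorithm 1 of [12] satisfies (1) with probability at least $1-\delta$ when its tolerance is a large enough multiple of the second rate.*

*(b) For every $J\ge8$ there are two sets $A_+,A_-\in\mathcal G_J$, depending on $J$ and $k$, such that*
$$\Psi^\circ(\{A_+,A_-\})\le\frac C{\sqrt k}\qquad\text{and}\qquad\Psi(\{A_+,A_-\})\ge c\Big(1\wedge\frac J{\sqrt k}\Big).$$

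Taking $J\ge\sqrt k$ in (b) gives, in every dimension, a class of two sets whose optimal tolerance is bounded away from zero. So no guarantee of the form (1) that depends on the class only through $|\mathcal G|$ can have a vanishing tolerance under unknown margins.

## 4 Examples

**The bivariate paving.** For $d=2$ the optimal tolerance is of order $1\wedge\sqrt{J/k}$ with known margins, and $1\wedge J/\sqrt k$ with unknown margins. The latter is also the rate for $d=3$. With the default $k=\sqrt n$ of [12], a vanishing tolerance requires $J=o(n^{1/4})$, whereas $J=o(n^{1/2})$ suffices with known margins.

**Every slower exponent occurs.** Let $d=2$ and $p>0$. Let $A$ be the set whose image in the chart is $\bigcup_{i\ge1}[(2i+1)^{-p},(2i)^{-p}]$. The $i$th interval and its neighbouring gaps have lengths of order $i^{-p-1}$. Thus, with constants depending on $p$,
$$\omega_A(s)\asymp\sum_i(s\wedge i^{-p-1})\asymp s^{p/(p+1)}.$$
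The minimax rate for this single fixed set is $k^{-p/(2p+2)}$. With known margins, the rate $k^{-1/2}$ is attainable.

**Ranks may need smoothing.** Let $d=2$, and let $A$ consist of the directions for which $\theta_1/\theta_2$ is irrational and lies in $[1/2,2]$. The empirical angular measure gives $A$ mass zero, because ratios of ranks are rational. Yet $A$ has finite perimeter, so its mass can be estimated at rate $k^{-1/2}$.

## 5 Conclusion

Under bounded angular densities and away from the boundary of the sphere, the cost of unknown margins is measured by the rescaling modulus at scale $k^{-1/2}$. On the regular paving, the algorithm of [12] is rate optimal once its tolerance is adjusted. The adjustment changes the rate only for $d=2$. We have not characterized the risk for general sets that approach the boundary of the sphere, nor tracked the dependence of the constants on $d$.

## References

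[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] S. Clémençon, H. Jalalzai, S. Lhaut, A. Sabourin and J. Segers. Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli*, 29, 2023.

[3] S. Clémençon and A. Sabourin. Weak signals and heavy tails: learning theory meets extreme value analysis. arXiv:2504.06984.

[4] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19, 1991.

[5] J. Einmahl, L. de Haan and V. Piterbarg. Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.*, 29, 2001.

[6] J. Einmahl and J. Segers. Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. *Ann. Statist.*, 37, 2009.

[7] K. Mardia. Multivariate Pareto distributions. *Ann. Math. Statist.*, 33, 1962.

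[8] D. Radulović, M. Wegkamp and Y. Zhao. Weak convergence of empirical copula processes indexed by functions. *Bernoulli*, 23, 2017.

[9] C. Scott and R. Nowak. Learning minimum volume sets. *JMLR*, 7, 2006.

[10] J. Segers, M. Sibuya and H. Tsukahara. The empirical beta copula. *J. Multivariate Anal.*, 155, 2017.

[11] G. Shorack and J. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

[12] A. Thomas, S. Clémençon, A. Gramfort and A. Sabourin. Anomaly detection in extreme regions via empirical MV-sets on the sphere. *AISTATS*, 2017.

[13] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] X. Zhang, J. Blanchet, Y. Marzouk, V. A. Nguyen and S. Wang. Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.

# Supplementary Material

## A Elementary Bounds

We have $T_uT_{u'}=T_{u+u'}$, and adding the same constant to all coordinates of $u$ leaves $T_u$ unchanged. In polar coordinates, the Jacobian of $T_u$ with respect to $\lambda$ is $e^{\sum_ju_j}\|e^u\theta\|^{-d}$. Hence, for Borel $H\subset\mathbb S$,
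$$e^{-2d\|u\|}\lambda(H)\le\lambda(T_uH)\le e^{2d\|u\|}\lambda(H).\tag{3}$$
Splitting $u$ into $\lceil s'/s\rceil$ equal steps gives
$$\omega_A(s')\le2e^{2ds'}\,\frac{s'}s\,\omega_A(s),\qquad0<s\le s'.\tag{4}$$
If $A\subset\mathbb S^\tau$ and $u=(3\log(1/\tau),0,\dots,0)$, then $T_uA$ is disjoint from $A$. So (4) yields
$$\omega_A(s)\ge c\,s\,\lambda(A),\qquad 0<s\le1.\tag{5}$$
This justifies the sentence following Theorem 1 about dropping $k^{-1/2}$.

With known margins one may use $\widetilde\Phi=k^{-1}\sum_i\mathbb 1\{r(V_i)>t\}\delta_{\theta(V_i)}$. It is unbiased, and $\operatorname{Var}\widetilde\Phi(A)\le\Phi_t(A)/k\le d/k$. Bernstein's inequality, a union bound and the trivial bound $R^\circ\le d$ give
$$R^\circ(\mathcal G)\le C\sqrt{\log(2|\mathcal G|)/k}.\tag{6}$$

## B A Family of Distributions

### B.1 The reference law

Let $P_0$ have the following density on $[1,\infty)^d$:
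$$p_0(v)=g(r(v))+4^{d-1}\prod_j\big(v_j^{-2}-\tfrac14\big)_+,\qquad g(r)=\int_{r\vee2}^\infty2s^{-3}(s-1)^{1-d}\,ds.$$
The two terms have marginal densities $(x\vee2)^{-2}$ and $(x^{-2}-1/4)_+$. So $P_0$ has standard Pareto margins.

Moreover, $p_0\asymp r^{-d-1}$ with constants depending only on $d$. The function $\log g$ is Lipschitz in $\log r$, and $r^{d+1}g(r)\to2/(d+1)$. Choose $M_0\ge d!$ so that every law with Pareto margins and density at most $2p_0$ has $\phi_s\le M_0$ for all $s>1$.

Write $\Phi^0_s$ and $\phi^0_s$ for the angular measure of $P_0$ and its density. For $t\ge2$,
$$\phi_t^0(\theta)=t\int_{t\vee(1/\min_j\theta_j)}^\infty g(r)r^{d-1}dr.$$
Thus there is a number $m_t$ such that
$$\phi_t^0=m_t\ \text{ on }\mathbb S^{1/t},\qquad\phi_t^0\le m_t\ \text{ on }\mathbb S.\tag{7}$$

### B.2 Perturbations that preserve the margins

Put $\sigma=\tau/16$ and $B=[\sigma t,\infty)^d$, and take $t_0\ge4/\sigma$. Note that $P_0(B)\le1/(\sigma t)$.

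Call a finite signed measure $\nu$ on $\mathbb S^\sigma$ *balanced* if $\int\theta_j\,d\nu=0$ for all $j$. Let $\rho_\nu$ be the image of $\mathbb 1\{r>t\}r^{-2}dr\,\nu(d\theta)$ under $(r,\theta)\mapsto r\theta$.

**Lemma 1.** *For balanced $\nu$ there is a function $c_\nu$, linear in $\nu$ and supported in $[\sigma t,t]^d$, such that $|c_\nu|\le C|\nu|(\mathbb S)\,t^{-d-1}$ and all margins of $Z\nu:=\rho_\nu-c_\nu\,dv$ vanish.*

*Proof.* The $j$th margin of $\rho_\nu$ has density
$$a_j(x)=x^{-2}\int\theta_j\mathbb 1\{t\theta_j<x\}\,\nu(d\theta).$$
It vanishes outside $[\sigma t,t]$, is bounded in absolute value by $|\nu|(\mathbb S)/(\sigma t)^2$, and integrates to $\nu(\mathbb S)/t$. With $w$ the uniform density on $[\sigma t,t]$, set
$$c_\nu(v)=\sum_ja_j(v_j)\prod_{i\ne j}w(v_i)-(d-1)\frac{\nu(\mathbb S)}t\prod_iw(v_i).$$
The $j$th margin of $c_\nu$ is $a_j$, and the stated bound follows. ∎

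We identify a function $f$ with the measure $f\lambda$. For bounded balanced $f$, the measure $Zf$ is supported in $B$. Its density $z_f$ equals $f(\theta)r^{-d-1}$ on $\{r>t\}$ and satisfies $|z_f|\le C\|f\|_\infty p_0$.

Fix $\epsilon_0>0$ so that $\|f\|_\infty\le\epsilon_0$ implies $|z_f|\le p_0/8$. For such $f$, the law $P_f=P_0+Zf$ has Pareto margins and belongs to $\mathcal P_M$. It satisfies
$$\phi_s=\phi_s^0+f\quad(s\ge t),\qquad\mathrm{KL}(P_f\,\|\,P_0)\le\chi^2(P_f\,\|\,P_0)\le C\|f\|_\infty^2/t.\tag{8}$$

The functions $\theta_1,\dots,\theta_d$ are linearly independent on any open piece of a face. Inverting their Gram matrix with respect to a Lipschitz bump gives Lipschitz functions $b_1,\dots,b_d$, supported in $\mathbb S^{\tau/8}\setminus\mathbb S^{\tau/4}$, with $\int b_i\theta_j\,d\lambda=\mathbb 1\{i=j\}$. Define
$$L\nu=\nu-\sum_j\Big(\int\theta_j\,d\nu\Big)b_j\lambda.$$
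For $\nu$ carried by $\mathbb S^{2\sigma}$, the measure $L\nu$ is balanced, is carried by $\mathbb S^{2\sigma}$, and agrees with $\nu$ on $\mathbb S^{\tau/4}$. The operator $L$ is bounded on $L^1$ and on $L^\infty$. The Jacobian formula and the Lipschitz property of the $b_j$ give
$$\|L(f\circ T_u)-(Lf)\circ T_u\|_\infty\le C\|u\|\,\|f\|_\infty,\qquad\|u\|\le1.\tag{9}$$

### B.3 Hiding a rescaling

**Lemma 2.** *There are constants $\epsilon,c_0\in(0,1)$ with the following property. Let $f,f'$ be Borel functions that are bounded by $1$ and vanish outside $\mathbb S^{\tau/2}$. Suppose that, for some $u$,*
$$\|u\|\le c_0h\qquad\text{and}\qquad\|f'-f\circ T_u\|_\infty\le c_0h.$$
*Then there are $Q,Q'\in\mathcal P_M$ whose angular densities at every level $s\ge t$ are $\phi_s^0+\epsilon Lf$ and $\phi_s^0+\epsilon Lf'$, and*
$$\mathrm{TV}(Q^{\otimes n},Q'^{\otimes n})<1-2\delta.$$

*Proof.* Choose $\epsilon$ so that $f_1=\epsilon Lf$ and $f_2=\epsilon Lf'$ are bounded by $\epsilon_0$ for all admissible $f,f'$. Put $a=2c_0h$. After adding a constant to its coordinates, we may assume $u\in[0,a]^d$.

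Fix a smooth nondecreasing function $\kappa$ equal to $0$ on $(0,1/2]$ and to $1$ on $[1,\infty)$. Define $G=(G_1,\dots,G_d)$ coordinatewise by
$$G_j(x)=x\exp\{-u_j\,\kappa(x/(\sigma t))\}.$$
For small $c_0$, each $G_j$ is an increasing diffeomorphism of $[1,\infty)$ with derivative $1+O(a)$. Let $Q=G_\#P_{f_1}$ be the image of $P_{f_1}$ under $G$. Standardizing $Q$ gives back $P_{f_1}$, so $Q$ has the required angular densities.

On $B$, the map $G$ is multiplication by $e^{-u}$. Therefore $G_\#Zf_1$ has zero margins and density
$$\tilde z(v)=e^{\sum_ju_j}z_{f_1}(e^uv),\qquad|\tilde z|\le p_0/4.$$
Since $u\ge0$, on $\{r>t\}$ this density equals $\tilde f(\theta)r^{-d-1}$, where
$$\tilde f(\theta)=e^{\sum_ju_j}\|e^u\theta\|^{-d-1}f_1(T_u\theta).$$
The function $\tilde f$ vanishes outside $\mathbb S^\sigma$. It is balanced, because the $j$th margin of $\tilde z$ at $x>t$ equals $x^{-2}\int\theta_j\tilde f\,d\lambda$ and is zero. By (9) and the hypothesis, $\|f_2-\tilde f\|_\infty\le Ca$.

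Now set
$$Q'=P_0+G_\#Zf_1+Z(f_2-\tilde f).$$
For small $c_0$, its density lies between $p_0/2$ and $2p_0$. It has Pareto margins, and its density on $\{r>t\}$ is $p_0+f_2(\theta)r^{-d-1}$. So $Q'\in\mathcal P_M$, with the required angular densities.

The possibly irregular term $G_\#Zf_1$ cancels in the difference:
$$Q-Q'=(G_\#P_0-P_0)-Z(f_2-\tilde f).$$
The density of the right side vanishes on $\{r\le\sigma t/2\}$. Elsewhere it is at most $Ca\,p_0$ in absolute value, because $G_j'=1+O(a)$ and $\log g$ is Lipschitz in $\log r$. As $P_0\{r>\sigma t/2\}\le2d/(\sigma t)$, we get
$$\mathrm{KL}(Q^{\otimes n}\|Q'^{\otimes n})\le n\chi^2(Q\|Q')\le Cna^2/t=4Cc_0^2.$$
Pinsker's inequality gives the claim for small $c_0$. ∎

In particular, no procedure can succeed with probability $1-\delta$ under both $Q$ and $Q'$ if no output is successful for both.

## C Proof of Theorem 1

### C.1 Lower bound

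Fix $A\in\mathcal G$ and $\|u\|\le c_0h$. Apply Lemma 2 with $f=\mathbb 1_A$ and $f'=\mathbb 1_A\circ T_u$. The two values of $\Phi_t(A)$ differ by $\epsilon\lambda(A\setminus T_{-u}A)$. Hence
$$R(\mathcal G)\ge\tfrac\epsilon2\,\lambda(A\setminus T_{-u}A).$$
The same holds for $-u$, and (3) gives $\lambda(T_{-u}A\setminus A)\le C\lambda(A\setminus T_uA)$. Therefore $R(\mathcal G)\ge c\,\omega_A(c_0h)$, and by (4), $R(\mathcal G)\ge c\,\omega_A(h)$. Take the supremum over $A$ and use $R\ge R^\circ$.

### C.2 Accuracy of the estimated margins

The procedures below use the data only through comparisons within each coordinate, so we may assume $X=V$. Put $\eta=\delta/4$. Let $\hat v_j=1/(1-\widehat F_j)$, where $\widehat F_j$ is the empirical distribution function of $n_1\in[n/3,n]$ of the observations.

**Lemma 3.** *There are a constant $K$ and an event $E$ of probability at least $1-\eta$ on which*
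$$\big|\log(\hat v_j(x)/x)\big|\le Kh\,(1\vee x/t)^{3/4}\qquad\text{for all }j\text{ and all }1\le x\le2t/h.$$

*Proof.* The process $x/\hat v_j(x)$ is a uniform empirical distribution function at $1/x$, divided by $1/x$. It is a martingale in $x$ [11, Chapter 3], with mean one and variance at most $x/n_1$. By Doob's inequality, for each integer $\ell\ge0$,
$$\mathbb P\Big\{\sup_{x\le2^\ell t}|x/\hat v_j(x)-1|>K_1h2^{3\ell/4}\Big\}\le3K_1^{-2}2^{-\ell/2}.$$
The sum over $\ell$ and $j$ is at most $\eta$ for large $K_1$. Given $x\le2t/h$, use the smallest $\ell\ge0$ with $x\le2^\ell t$. The resulting relative error is at most $2K_1h(1\vee x/t)^{3/4}=O(h^{1/4})$, so we may pass to logarithms. ∎

For a point $v$ with polar coordinates $(r,\theta)$, write $(\hat r,\hat\theta)$ for those of $(\hat v_j(v_j))_j$. For $\ell\ge-1$, put
$$I_\ell=(2^\ell t,2^{\ell+1}t],\qquad h_\ell=2^{3\ell/4}h,\qquad D=\{|\log(r/t)|\le2Kh\}\cup\{r>t/(2h)\}.$$
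The Pareto margins and the bound $\phi_{2^\ell t}\le M$ give
$$t\,\mathbb P\{V\in D\}\le Ch,\qquad t\,\mathbb P\{r(V)\in I_\ell,\ \theta(V)\in H\}\le M2^{-\ell}\lambda(H).\tag{10}$$

Lemma 3 and the monotonicity of the $\hat v_j$ imply the following on $E$, for $k\ge k_0$.

- **(E1)** If $v\notin D$, then $t<\hat r\le t/h$ when $r>t$, and $\hat r<t$ otherwise.
- **(E2)** If $t<\hat r\le t/h$, then $t/2<r\le2t/h$.
- **(E3)** If $r\in I_\ell$ and $r\le2t/h$, then $\hat r\in[r/2,2r]$ and $\hat\theta=T_u\theta$ for some $\|u\|\le Ch_\ell$.

### C.3 Upper bound

**Step 1: smoothed directions.** Estimate the margins from the first $\lfloor n/2\rfloor$ observations, and condition on them, assuming that $E$ holds. Among the remaining $n_2\geq n/2$ observations, retain those with $t<\hat r\le t/h$. For each of these, record
$$\Theta=T_W\hat\theta,\qquad W\text{ uniform on }[-w,w]^d,\qquad w=h(\hat r/t)^{3/4}.$$
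Let $\mu(H)=t\,\mathbb P\{\text{retained},\ \Theta\in H\}$. We claim that
$$\frac{d\mu}{d\lambda}\le C,\qquad|\mu(A)-\Phi_t(A)|\le C\,[\omega_A(h)+h]\quad\text{for every Borel }A\subset\mathbb S.\tag{11}$$

By (E2), a retained point has $r\in I_\ell$ for some $\ell\ge-1$ with $2^\ell\le2/h$. By (E3), $\Theta=T_{u+W}\theta$ with $\|u\|\le Ch_\ell$ and $w\asymp h_\ell$. Given the point, the law of $u+W$ is therefore at most $C$ times the uniform law on $[-C_1h_\ell,C_1h_\ell]^d$, for a constant $C_1\ge2$. Also $C_1h_\ell\le1$ for $k\ge k_0$.

This dominating law depends on the point only through $\ell$. Fubini's theorem, (10), (3) and (4) thus give
$$t\,\mathbb P\{\text{retained},\ r\in I_\ell,\ \Theta\in H\}\le C2^{-\ell}\lambda(H)$$
and
$$t\,\mathbb P\{\text{retained},\ r\in I_\ell,\ \mathbb 1_A(\Theta)\ne\mathbb 1_A(\theta)\}\le C2^{-\ell}\omega_A(C_1h_\ell)\le C2^{-\ell/4}\omega_A(h).$$
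Sum over $\ell$. By (E1) and (10), the event of being retained differs from $\{r>t\}$ with probability at most $Ch/t$. This proves (11).

Taking $A=\mathbb S$ shows that $\mu(\mathbb S)\in[1/2,2d]$. The number $N$ of retained points is binomial with parameters $n_2$ and $\mu(\mathbb S)/t$. By Chebyshev's inequality, with probability at least $1-\eta$,
$$|tN/n_2-\mu(\mathbb S)|\le Ch\qquad\text{and}\qquad N\ge k/8.\tag{12}$$
Given $N$, the recorded directions are independent with law $\bar\mu=\mu/\mu(\mathbb S)$.

**Step 2: simulating data with exact margins.** Put $\zeta_\theta=ZL\delta_\theta$ for $\theta\in\mathbb S^\tau$, and $\zeta_\theta=0$ otherwise. This measure is supported in $B$ and has total mass zero. Its singular part is positive, and its absolutely continuous part has density at most $Cp_0$ in absolute value. Hence, for a small constant $\epsilon_1>0$,
$$\Pi_\theta=\frac{P_0|_B+\epsilon_1\zeta_\theta}{P_0(B)}$$
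is a probability measure for every $\theta$.

Let $\gamma\in(0,1)$ be a constant to be chosen. Generate a synthetic observation as follows. Draw $Y\sim P_0$. If $Y\in B$, then with probability $\gamma$ take an unused recorded direction $\Theta$ and replace $Y$ by a draw from $\Pi_\Theta$.

Suppose for now that the supply of directions is unlimited. The synthetic observations are then independent, with law
$$P_0+\gamma\epsilon_1\int\zeta_\theta\,\bar\mu(d\theta)=P_f,\qquad f=\gamma\epsilon_1L\Big(\mathbb 1_{\mathbb S^\tau}\frac{d\bar\mu}{d\lambda}\Big).$$
By (11), $\|f\|_\infty\le\epsilon_0$ when $\gamma$ is small enough. So $P_f\in\mathcal P_M$, and its margins are exactly standard Pareto. By (8), its angular measure at level $t$ gives each $A\subset\mathbb S^\tau$ the mass
$$\Phi_t^0(A)+\gamma\epsilon_1\bar\mu(A).\tag{13}$$

**Step 3: applying the known-margin estimator.** Take any $\psi>R^\circ(\mathcal G)$, and a known-margin estimator whose error is at most $\psi$ with probability at least $1-\delta>1/2$. Apply it to $q$ independent synthetic samples of size $n$. Let $\mathrm{med}(A)$ be the median of the $q$ estimates for $A$.

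For a large odd $q$ depending only on $\delta$, more than half of the $q$ runs succeed with probability at least $1-\eta$. On that event, $\mathrm{med}(A)$ is within $\psi$ of (13) for all $A\in\mathcal G$.

The expected number of directions used is $qn\gamma P_0(B)\le q\gamma k/\sigma$. Decrease $\gamma$ so that, by Markov's inequality, at most $k/8$ are used with probability at least $1-\eta$. On this event and (12), the actual supply suffices. If the supply runs out, the estimator returns zero. Otherwise it returns
$$\widehat\Phi(A)=\frac{tN}{n_2}\cdot\frac{\mathrm{med}(A)-\Phi_t^0(A)}{\gamma\epsilon_1}.$$

The four exceptional events have total probability at most $4\eta=\delta$. Outside them, (11) and (12) give
$$\sup_{A\in\mathcal G}|\widehat\Phi(A)-\Phi_t(A)|\le C[\psi+\omega_{\mathcal G}(h)+h].$$
Letting $\psi$ decrease to $R^\circ(\mathcal G)$ completes the proof. ∎

### C.4 Proof of Corollary 1

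Part (a) follows from Theorem 1, (2) and (6). The first claim of (b) follows from Theorem 1, (5) and (6).

In the chart of Section 3.1, $\lambda$ is comparable to Lebesgue measure on bounded sets. A bounded Borel set $H\subset\mathbb R^{d-1}$ has finite perimeter if and only if $\mathrm{Leb}(H\triangle(H+y))=O(\|y\|)$ as $y\to0$ [1, Chapter 3]. So $A$ has finite perimeter if and only if $\omega_A(s)/s$ is bounded on $(0,1]$. If this ratio is unbounded, (4) shows that it tends to infinity as $s\to0$. ∎

## D Proof of Theorem 2

We use Section B with $\tau=1/5$.

### D.1 Upper bounds

By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{\text{cells }S}|\widetilde\Phi(S)-\Phi_t(S)|\le\sum_S\sqrt{\Phi_t(S)/k}\le d\,J^{(d-1)/2}h.\tag{14}$$
Markov's inequality and (2) give $\Psi^\circ(\mathcal G_J)\le CJ^{(d-1)/2}h$.

Let $\widehat\Phi_{n,k}$ be the rank-based measure of [12]. It puts mass $1/k$ at $\hat\theta$ for each observation with $\hat r\ge t$, the margins being estimated from the full sample. Apply Lemma 3 with $n_1=n$.

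Let $D'$ be the set of points such that, for some $\ell\ge0$, $r\in I_\ell$ and $\theta$ is within $C_2h_\ell$ of the boundary of its cell. Take $C_2$ large. By (E1) and (E3), on $E$, an observation outside $D\cup D'$ is either ignored by both $\widehat\Phi_{n,k}$ and $\widetilde\Phi$, or counted by both in the same cell. Conventions for infinite coordinates and for samples on edges affect only observations in $D\cup D'$.

The $C_2h_\ell$-neighbourhood of the cell boundaries has volume at most $CJh_\ell$. By (10),
$$t\,\mathbb P\{V\in D\cup D'\}\le Ch+C\sum_{\ell\ge0}2^{-\ell}Jh_\ell\le CJh.$$
On $E$, we have
$$\sum_S|\widehat\Phi_{n,k}(S)-\widetilde\Phi(S)|\le\frac2k\,\#\{i:V_i\in D\cup D'\},$$
and the right side has expectation at most $CJh$. Together with (14) and Markov's inequality, this gives
$$\sup_{A\in\mathcal G_J}|\widehat\Phi_{n,k}(A)-\Phi_t(A)|\le C(J^{(d-1)/2}+J)h$$
with probability at least $1-\delta$. The argument for (2) then shows that the algorithm satisfies (1).

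When the tolerance is at least $d$, the empty set satisfies (1) and is the algorithm's output. This accounts for the minimum with $1$ in both rates.

### D.2 Lower bound with known margins

For $J\ge2$, at least $d(J/2)^{d-1}$ cells lie in $\mathbb S^{1/4}$. Form $N\asymp J^{d-1}$ disjoint pairs $(S_i,S_i')$ of these cells, and put $b=NJ^{1-d}\asymp1$.

Let $f_i=L(\mathbb 1_{S_i}-\mathbb 1_{S_i'})$, so that $\int|f_i|\,d\lambda\le Cb/N$. For $e\in\{\pm1\}^N$, let
$$f_e=\gamma\sum_ie_if_i,\qquad\gamma=c_1\big(1\wedge\sqrt{N/k}\big).$$
Then $\|f_e\|_\infty\le C\gamma\le\epsilon_0$ for small $c_1$.

Under $P_{f_e}$, take $S_i$ when $e_i=1$ and $S_i'$ otherwise. By (7), the union of these cells has volume $b$ and mass $\alpha=(m_t+\gamma)b$. Suppose that a procedure achieves (1) at this level with $\psi\le\gamma b/4$. Whenever it succeeds, $\lambda(\widehat\Omega)\le b$, and so $\Phi_t^0(\widehat\Omega)\le m_tb$. Success therefore implies
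$$\sum_ie_i\int_{\widehat\Omega}f_i\,d\lambda\ge b/2.\tag{15}$$

Draw $e$ uniformly. If the data come from $P_{f_e}$, the event (15) has probability $p\ge1-\delta$. If they come from $P_0$, independently of $e$, it has probability $p'\le\min\{1/2,\exp(-cN)\}$, by symmetry and Hoeffding's inequality.

The Kullback–Leibler divergence between Bernoulli laws with these parameters is at least
$$\max\{2(1/2-\delta)^2,\ cN/2-\log2\}\ge c'N.$$
By data processing and (8), it is at most $Ck\gamma^2\le Cc_1^2N$. These bounds are incompatible for small $c_1$. Hence
$$\Psi(\mathcal G_J)\ge\Psi^\circ(\mathcal G_J)\ge\gamma b/4\ge c\,(1\wedge J^{(d-1)/2}h).\tag{16}$$

### D.3 Lower bound with unknown margins

Let $J\ge8$. Fix a Lipschitz function $\chi:[0,1]\to[0,1]$ that equals $1$ on $[1/4,3/4]$ and vanishes outside $[1/5,4/5]$. For a frequency $\xi$ and a phase $\varphi$, define $f$ on the face $\theta_1=1$ by
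$$f(\theta)=\frac{\cos(\xi\log\theta_2+\varphi)}{5\theta_2}\prod_{j\ge2}\chi(\theta_j).$$
On the face $\theta_2=1$, put $f(\theta)=-f(\theta_2,\theta_1,\theta_3,\dots,\theta_d)$. Put $f=0$ on the other faces. Then $|f|\le1$, and $f$ vanishes outside $\mathbb S^{1/5}$.

Let $u=(0,\pi/\xi,0,\dots,0)$ with $\xi$ large. If $T_u$ moves $\theta$ to another face, then $f(\theta)=f(T_u\theta)=0$. Otherwise, on the first two faces, $T_u$ shifts the argument of the cosine by $\pm\pi$ and changes its amplitude by $O(1/\xi)$. Thus
$$\|f\circ T_u+f\|_\infty\le C/\xi.$$
Set $\xi_0=\max\{4J,C_3\sqrt k\}$ with $C_3$ large. Lemma 2 then applies to $f$ and $f'=-f$ for every $\xi\ge\xi_0$.

Let $\mathcal C$ be the collection of cells of the first face whose free coordinates all lie in $[1/4,3/4]$. There are at least $(J/4)^{d-1}$ of them. For a cell $S\in\mathcal C$ in which $\theta_2$ ranges over $[x,x']$, put $y=\log(x'/x)\ge1/J$. Direct integration gives
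$$\int_Sf\,d\lambda=\frac{2J^{2-d}}{5\xi}\,\sin(\xi y/2)\,\cos\big(\varphi+\xi\log\sqrt{xx'}\big).$$

Choose $\varphi$ uniformly in $[0,2\pi]$ and, independently, $\xi$ uniformly in $[\xi_0,2\xi_0]$. Given $\xi$, the absolute value of the cosine has mean $2/\pi$. Furthermore,
$$\mathbb E|\sin(\xi y/2)|\ge\frac{1-\mathbb E\cos(\xi y)}2\ge\frac12\Big(1-\frac2{\xi_0y}\Big)\ge\frac14.$$
Some choice of $(\xi,\varphi)$ therefore gives
$$\Delta:=\epsilon\sum_{S\in\mathcal C}\Big|\int_Sf\,d\lambda\Big|\ge cJ/\xi_0\ge c\,(1\wedge Jh).$$

Pair each $S\in\mathcal C$ with its mirror image on the second face. The integrals of $f$ over the two cells are opposite. Put one with nonnegative integral in $A_+$ and the other in $A_-$. These two sets have the same volume $b$.

Let $Q,Q'$ be the laws given by Lemma 2, with angular measures $\Phi_t$ and $\Phi_t'$. By (7),
$$\Phi_t(A_+)=\Phi_t'(A_-)=m_tb+\Delta=:\alpha.$$
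Under either law, (1) thus requires $\lambda(\widehat\Omega)\le b$. But every Borel set $\Omega$ of volume at most $b$ satisfies
$$\Phi_t(\Omega)+\Phi_t'(\Omega)=2\Phi_t^0(\Omega)\le2(\alpha-\Delta).$$
If $2\psi<\Delta$, no output satisfies (1) under both laws. Lemma 2 gives $\Psi(\{A_+,A_-\})\ge\Delta/2$. The known-margin bound in (b) follows from (2) and (6), so (b) is proved.

Enlarging the class makes (1) harder to satisfy. Hence $\Psi(\mathcal G_J)\ge c(1\wedge Jh)$ for $J\ge8$. For $2\le J<8$, this already follows from (16). Combining it with (16) and Section D.1 proves (a). ∎

## E Proof of Remark 2

Let $P_*$ be Mardia's Pareto law [7], with density $d!\,(\sum_jv_j-d+1)^{-d-1}$ on $[1,\infty)^d$. It has standard Pareto margins and is regularly varying, and its angular densities are at most $d!\le M$.

Its angular density $\phi_t^*$ has null level sets. Indeed, split each face according to the index of the smallest coordinate and the sign of $\min_j\theta_j-1/t$. On each piece, $\phi_t^*$ is analytic. It is strictly decreasing in $\sum_j\theta_j$ on the pieces where $\min_j\theta_j>1/t$. On the other pieces it is positive and tends to zero with $\min_j\theta_j$. So it is nonconstant on every piece.

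Given $P\in\mathcal P_M$, transform $P_*$ coordinatewise to have the margins of $P$, and mix it with $P$ using weight $\beta\in(0,1)$. The mixture lies in $\mathcal P_M$ and has angular density $(1-\beta)\phi_t+\beta\phi_t^*$. Level sets for two different values of $\beta$ meet within a level set of $\phi_t^*$, which is null. Thus only countably many $\beta$ produce a flat part.

Let $\beta\to0$ through the remaining values. The law of the sample and the angular measure both converge in total variation. An estimator that is valid for laws without flat parts is therefore valid for $P$, with an arbitrarily small increase in error. The same holds for (1), after running the procedure at a mass level slightly below $\alpha$. The four infima are consequently unchanged. ∎
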